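# Regression with incomplete response and incomplete covariates: missing at random is not ignorable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood and Bayesian methods for incomplete data rest on the assumption that values are missing at random (MAR). We study this assumption in Gaussian linear regression with $m$ covariates, when the response and the covariates are both incomplete. The covariates follow an arbitrary MAR mechanism, and the response is observed with conditional probability between $\varepsilon$ and $1-\varepsilon$. A quasi-Bayesian estimator then recovers the mean of the response from $n$ records with squared error $O(m^2\log(mn)/(\varepsilon n))$. We prove that, if learning parity with noise is hard, the optimal rate among polynomial-time estimators is exactly $\log^2(1/\varepsilon)/\log n$, for every polynomial sample size. This rate is attained by an estimator that discards the covariates and does not need MAR. The lower bound follows from a simulation theorem: data from any Heckman-type selection model with overlap, up to a correlation threshold and accompanied by irrelevant covariates, are computationally indistinguishable from correctly specified Gaussian MAR data.

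## 1 Introduction

Regression datasets usually have missing values among the responses and among the covariates. Since Rubin [17], the standard remedy has been to assume that they are missing at random. The missingness mechanism then drops out of the likelihood, and one fits a model, very often a Gaussian one, by the EM algorithm [8] or by Monte Carlo sampling. Without MAR, as in Heckman's selection model [10], much less can be learned. For an unknown selection rule, even a Gaussian mean can only be estimated at a logarithmic rate [14].

Mai and Alquier [15] studied reduced rank regression with incomplete response. They proved a fast rate for a quasi-Bayesian estimator, with no condition on the distribution of the observed entries, and they approximated it by Langevin Monte Carlo. They left open the case where the covariates also have missing entries. It is natural to ask whether a fast rate, freedom from conditions on the patterns, and a feasible algorithm can coexist in that case.

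In this paper we show that they cannot, even for a single response and for the simplest parameter, its mean. The fast rate survives (Theorem 1). For an efficient algorithm, however, MAR data can look exactly like data that are missing not at random (Theorem 2). This determines the polynomial-time minimax rate, which is logarithmic (Theorem 3). The lower bounds apply to all efficient algorithms and assume only the polynomial hardness of learning parity with noise (LPN) at a constant noise rate [4].

The closest earlier result in spirit is that of Robins and Ritov [16]. They showed that the mean of a MAR response cannot be estimated uniformly well when the propensity and the regression function are both unrestricted. Their obstruction is statistical and disappears in a parametric model. Ours is computational and occurs in a correctly specified Gaussian model.

Computational gaps for Gaussian estimation with missing data were obtained in [9, 18]. Those works concern high-dimensional parameters, data missing *not* at random, and restricted classes of algorithms. Efficient algorithms for some known mechanisms are given in [3]. Prediction with missing covariates is studied in [2, 12], multimodality of the likelihood in [11], and posterior contraction under general MAR in [7]. We are not aware of earlier work that determines the polynomial-time rate for an identified parameter under general MAR.

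Some of our tools are borrowed. Theorem 1 uses the usual PAC-Bayes argument for tempered posteriors [1, 19]. The midrange estimator and its logarithmic rate come from Ma et al. [14]. Turning noisy bits into Gaussians and cloning Gaussians are standard in average-case reductions [6], and signed kernels are used for such reductions in [13]. The main work here lies in two constructions. The first is a MAR mechanism that hides the predictive content of the covariates. The second is a correction of the propensity that reproduces a prescribed selection model to any polynomial accuracy.

Section 2 introduces the model and Section 3 states the results. Section 4 describes the hard instances. The proofs are in the appendix.

## 2 Regression with incomplete response and covariates

### 2.1 Notations

For $x\in\mathbb R^m$ and $I\subset\{1,\dots,m\}$, we write $x_I$ for the corresponding subvector. Total variation is denoted by TV and the Kullback–Leibler divergence by $\mathcal K$. We put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The letter $G$, with or without an index, is a standard Gaussian variable that is independent of everything else and is used only once.

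### 2.2 Model

Let $m\ge2$. The vector $(x,y)\in\mathbb R^m\times\mathbb R$ is Gaussian, with $\mathbb Ex=0$, $\mathbb Ey=\mu$ and covariance $\Sigma$. The parameter $\theta=(\mu,\Sigma)$ belongs to
$$
\Theta_m=\{|\mu|\le1,\ \operatorname{Var}(y)\le1,\ m^{-1}\mathbf I\preceq\Sigma\preceq m\mathbf I\}.
$$
Thus $y=\mu+\beta^\top x+\text{noise}$, which is reduced rank regression with one response. We observe $n$ independent copies of the record
$$
O=(S,x_S,R,Ry).
$$
Here $S$ is the set of observed covariates, and $R\in\{0,1\}$ indicates whether the response is observed.

**Assumption 1 (MAR).** There are functions $g$ and $e$ such that
$$
\mathbb P(S=I\mid x,y)=g(I,x_I),\qquad \mathbb P(R=1\mid S,x,y)=e(S,x_S).
$$

**Assumption 2 (overlap).** We have $\varepsilon\le e\le1-\varepsilon$.

Nothing else is required of $g$. Let $\mathcal P(m,\varepsilon)$ be the set of all resulting laws of $O$. The mean is identified (see (4) below), and we write it $\mu(P)$.

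We compare this model with a non-ignorable one. Let $(\xi,U)$ be standard bivariate Gaussian with correlation $\rho$, and let $h:\mathbb R\to[0,1]$ be measurable. Put
$$
y=\mu+\xi,\qquad \mathbb P(R=1\mid\xi,U)=h(U).
$$
The law of $(R,Ry)$ is denoted by $\mathcal L(\mu,\rho,h)$. This is Heckman's model with an arbitrary link, and $U$ is an unobserved confounder.

### 2.3 The quasi-Bayesian approach

Let $\ell_\theta(O)$ be the Gaussian marginal density of the coordinates observed in $O$, and let $\pi$ be the uniform prior on $\Theta_m$. Define
$$
\hat\pi(d\theta)\propto\prod_{i=1}^n\ell_\theta(O_i)^{1/2}\,\pi(d\theta),\qquad \hat\mu_B=\int\mu\,\hat\pi(d\theta).
$$
This estimator uses neither $g$ nor $e$.

### 2.4 Computational assumption

An algorithm is *efficient* if it is given by randomized circuits of polynomial size. Real inputs are read to polynomially many bits. Two sequences of laws are *indistinguishable* if, for every efficient test, the difference between the two acceptance probabilities tends to zero.

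For $s\in\{\pm1\}^N$ and $a\in\{0,1\}^N$, put $\chi_s(a)=\prod_\ell s_\ell^{a_\ell}$. An LPN sample is a pair $(a,b)$ where $a$ is uniform and $b$ is $\chi_s(a)$, flipped with probability $\eta$.

**Assumption 3 (LPN).** There is a constant $\eta\in(0,1/2)$ such that polynomially many LPN samples with a common uniform secret $s$ are indistinguishable from uniform pairs.

The best known attacks take time $2^{O(N/\log N)}$ [5]. We put $\lambda=1-2\eta$.

## 3 Theoretical analysis

### 3.1 Main results

We first check that the problem is statistically easy.

**Theorem 1.** *For a universal constant $C$,*
$$
\sup_{P\in\mathcal P(m,\varepsilon)}\mathbb E\big(\hat\mu_B-\mu(P)\big)^2\le\frac{Cm^2\log(mn)}{\varepsilon n}.
$$

Our main result is the following simulation theorem.

**Theorem 2.** *Let Assumption 3 hold. Fix $0<\rho<\lambda^2/(2-\lambda^2)$, $\varepsilon\in(0,1/4)$ and $A\ge1$. There are laws $Q_m$ of incomplete Gaussian covariates $(S,x_S)$ with the following property.*

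*Let $\mu_m\in[-1,1]$, and let $h_m:\mathbb R\to[2\varepsilon,1-2\varepsilon]$ be arbitrary measurable functions. For all large $m$ there is a finite family $(P_s)\subset\mathcal P(m,\varepsilon)$, with $\mu(P_s)=\mu_m$, such that for $n\le m^A$ the following samples are indistinguishable:*

1. *$n$ records from $P_s$, where $s$ is drawn once, uniformly;*
2. *$n$ records from $Q_m\otimes\mathcal L(\mu_m,\rho,h_m)$.*

*The covariate mechanism $g$ is the same for $Q_m$ and for all $P_s$, and it may be disclosed to the algorithm.*

In the first sample, the observed covariates account for all the confounding. In the second, they account for none of it. If LPN is hard for every constant noise rate, then every $\rho\in(0,1)$ is allowed.

Theorem 2 yields the exact polynomial-time rate. Let $\hat\mu_{\rm mid}$ be the average of the largest and the smallest observed response, projected on $[-1,1]$. We set it to $0$ if no response is observed.

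**Theorem 3.** *Fix $\varepsilon\in(0,1/16]$ and $A\ge1$, and let $m\le n\le m^A$.*

*(a) For a universal constant $C$ and all large $m$,*
$$
\sup_{P\in\mathcal P(m,\varepsilon)}\mathbb E\big(\hat\mu_{\rm mid}-\mu(P)\big)^2\le C\,\frac{\log^2(1/\varepsilon)}{\log n}.
$$

*(b) Under Assumption 3 there is $c>0$, depending only on $\eta$, such that every efficient estimator $\hat\mu$ satisfies, for all large $m$,*
$$
\sup_{P\in\mathcal P(m,\varepsilon)}\mathbb E\big(\hat\mu-\mu(P)\big)^2\ge c\,\frac{\log^2(1/\varepsilon)}{\log n}.
$$

For $n=m^A$, Theorem 1 gives the rate $n^{-1+2/A}\log n$. Hence, for $A>2$, no Langevin or other sampler can accurately approximate $\hat\mu_B$ in polynomial time throughout the model. Part (b) also applies to polynomial-time versions of EM, multiple imputation and doubly robust estimation.

For confidence intervals, the cost appears even on harmless data.

**Corollary 1.** *In the setting of Theorem 3(b), there is $P_0\in\mathcal P(m,\varepsilon)$ under which $y$, $R$ and the covariates are mutually independent, and for which the following holds. Every efficient interval with coverage $0.95$ over $\mathcal P(m,\varepsilon)$ has length at least $c\log(1/\varepsilon)/\sqrt{\log n}$ with $P_0$-probability at least $0.9-o(1)$.*

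**Remark 1.** Both kinds of missingness are needed. With a complete response one uses the sample mean, and with complete covariates one uses least squares adjustment. If $e$ is known, the estimator $n^{-1}\sum_iR_iy_i/e(S_i,x_{i,S_i})$ has risk at most $2/(\varepsilon n)$. So the mechanism, which drops out of the likelihood, cannot be ignored by an efficient method.

**Remark 2.** The lower bound transfers to prediction. If a predictor has excess risk $r$ relative to $\mathbb E[y\mid S,x_S]$, its average over $n$ new records estimates $\mu$ with risk at most $r+(2r+4)/n$. Thus no efficient predictor satisfies a fast-rate bound like that of [15] in this model. The lower bound also holds for an average treatment effect: view $R$ as a treatment, $y$ as the treated outcome, and an independent standard Gaussian as the control outcome.

## 4 Construction of the hard instances

Each covariate will be a linear form in independent latent Gaussian variables, plus its own noise. The secret $s$ enters the signs of these forms. The mechanism reads covariates one at a time, and chooses the next one from the values already read.

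### 4.1 Hiding signs by optional stopping

An observation $z=\gamma F+G$ contributes the factor $\exp(\gamma zF-\gamma^2F^2/2)$ to the likelihood of a latent form $F$. If we stop when the accumulated coefficient of $F$ is almost zero, the likelihood is almost even in $F$. Below, $1/\delta$ is an integer and $\delta\le1/N$.

**Algorithm 1: $\mathrm{Steer}_\delta(F,r)$, for $|r|\le\delta^5$.** For $i=1,\dots,N$, perform the following round.

1. Put $\gamma_i=2^{-i}\delta^5$.
2. While $|r|>\gamma_i$, observe $z=\gamma_iF+G$ and set $r\leftarrow r+\gamma_iz$.
3. Fail if the round needs more than $\delta^{-8}$ observations.

The next procedure finds a near copy of a latent variable $u$ among many diffuse candidates, while learning almost nothing about $u$.

**Algorithm 2: $\mathrm{Link}_\delta(u;v_1,\dots,v_J)$, with $J=\delta^{-28}$ and given candidate variances $V_j$.**

1. Observe $p_j=u-v_j+\delta G_j$ for all $j$. Let $k$ be the first index with $|p_k|\le\delta^7$. Fail if there is none.
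2. Put $r=p_k/\delta^2$ and $r'=\sum_{j\ne k}p_j/(V_j+\delta^2)$. Fail if $|r'|>\delta^5$.
3. Run $\mathrm{Steer}_\delta(u-v_k,r)$ and then $\mathrm{Steer}_\delta(u,r')$. Return $k$ if both succeed.

A chain of links multiplies hidden signs. A *block* uses such chains to reveal a latent variable $Z\sim\mathcal N(0,1)$ up to the sign $\chi_s(a)$. Put $\delta_1=N^{-1}$ and $\delta_2=N^{-30}$.

**Algorithm 3: one block.** Stop at the first failure.

1. Draw $a$ uniformly in $\{0,1\}^N$.
2. Build $N^{28}$ chains. Each has its own latent variables $u_0\sim\mathcal N(0,1)$ and $\zeta_{\ell,j}\sim\mathcal N(0,\delta_2^{-40})$. For $\ell=1,\dots,N$, run $\mathrm{Link}_{\delta_2}(u_{\ell-1};(s_\ell^{a_\ell}\zeta_{\ell,j})_j)$, and put $u_\ell=\zeta_{\ell,k}$ for the returned index $k$.
3. Run $\mathrm{Link}_{\delta_1}(Z;(N^{20}u_N^{(j)})_j)$, where $j$ indexes the chains. For $V_j$, use the conditional variance given the covariates read so far, computed as if $s=(1,\dots,1)$.
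4. For the returned chain $k$, observe $x^\circ=N^{20}u_0^{(k)}+\delta_1G$.

The variable $Z$ is attached only after the chains are complete. Otherwise, a failure in the middle of a chain would leak a partial product of the signs.

Each possible observation is specified by a bounded number of indices with polynomial ranges. These are the chain, $\ell$, $a_\ell$, the previous and current candidates, and the position within the link. We create one covariate for each possibility. This gives a fixed Gaussian vector of polynomial dimension, whose covariance depends on $s$.

The reading rule does not depend on $s$. It is MAR because, given $a$, the event that it reads exactly the set $I$ depends only on $x_I$.

Let $T$ be the list of values read in a block. It determines every decision, and the incomplete covariates are a known function of $(a,T)$. Conversely, the incomplete covariates determine $T$, and they determine $a$ when the block succeeds.

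Let $\mathsf T$ be the law of $T$ when $a=0$. In that case $Z$ given $T$ is Gaussian, with a mean and a variance that linear algebra computes without $s$. Denote the variance by $V(T)$. Write the mean as $\alpha(T)+\omega(T)$, where $\alpha=0$ on success and $\omega=0$ on failure.

### 4.2 The response and its mechanism

Take $N$ independent blocks, indexed by $c$, with the same secret $s$. Put
$$
y=\mu+\xi,\qquad \xi=\sqrt{\rho/N}\sum_cZ_c+\sqrt{1-\rho}\,G.
$$
The dimension and the trace of the covariance are polynomial in $N$. Each coordinate has its own noise, of variance at least $N^{-60}$. We take $N=\lfloor m^{1/c_0}\rfloor$ for a large universal $c_0$, and add independent, always observed, standard Gaussian covariates to reach dimension $m$. Then $\theta\in\Theta_m$ for large $m$.

For $\mathbf T=(T_1,\dots,T_N)$, define $w=(w_1,\dots,w_N)$, $w_0$ and $v$ by
$$
w_c=\sqrt{\tfrac\rho N}\,\omega(T_c),\qquad w_0=\sqrt{\tfrac\rho N}\sum_c\alpha(T_c),\qquad v=1-\rho+\tfrac\rho N\sum_cV(T_c).
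$$
Call $\mathbf T$ *typical* if
$$
\max\big\{|w_0|,\ |v-(1-\rho)|,\ \big|\|w\|_2^2-\rho\big|,\ \|w\|_\infty\big\}\le N^{-1/5}.\tag{1}
$$

The response mechanism knows $s$. It computes
$$
W=\sum_c\chi_s(a_c)w_c,\qquad U=W+\sqrt{1-\rho}\,G,
$$
and reveals $y$ with probability $h_{\mathbf T}(U)$. Here $h_{\mathbf T}$ is a correction of $h$ with values in $[\varepsilon,1-\varepsilon]$, given by Lemma 6. Since $W$ is a function of $(S,x_S)$, Assumptions 1 and 2 hold exactly. This defines $P_s$.

Finally, $Q_m$ is the law of $(S,x_S)$ when $s=(1,\dots,1)$.

## 5 Conclusion

When the covariates and the response are both incomplete, quasi-Bayesian estimation of the mean keeps a fast rate under arbitrary MAR patterns. Under LPN, efficient estimators have only the logarithmic rate that is available without MAR.

The result is asymptotic and concerns the worst case. The polynomials in the construction have large degree, the covariance has polynomial condition number, and no record is complete. It remains open whether the same rate holds with a bounded condition number. We also do not claim that the factor $m^2$ in Theorem 1 is optimal.

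## A Appendix: proofs

Throughout, $N$ is large and $K$ is an arbitrary fixed positive integer. In the lemmas and in the proof of Theorem 2, implicit constants may depend on $K,\rho,\eta,\varepsilon$ and on bounds for the derivatives of $h$. They do not depend on $N$, $s$ or $\mathbf T$.

### A.1 Preliminary results

**Lemma 1.** *A standard Gaussian random walk started in $[-2,2]$ avoids $[-1,1]$ at times $1,\dots,L$ with probability $O(L^{-1/4})$.*

*Proof.* Let $q(x)$ be this probability for the starting point $x$. Start the walk at $0$. For $t=1,\dots,L$, consider the event that it is in $[-1,1]$ at time $t$ and not at the next $L$ times. These events are disjoint, and each has probability at least $cL^{-1/2}\int_{-1}^1q$. Hence $q(x')=O(L^{-1/2})$ for some $x'\in[-1,1]$.

Now $q(x)=\mathbb Ef(x+G)$ for a function $0\le f\le1$. A change of measure and the Cauchy–Schwarz inequality give $q(x)\le e^{(x-x')^2/2}\sqrt{q(x')}$. ∎

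**Lemma 2.** *Let $B=\delta^{-20}$. Let $u,v_1,\dots,v_J$ be independent centered Gaussians, with $\operatorname{Var}u\le4$ and $V_j=\operatorname{Var}v_j\in[B^2/4,4B^2]$. Then $\mathrm{Link}_\delta$ fails with probability $O(\delta)$.*

*On success, the conditional law of $(u,v_k)$ given the values read is within $2^{1-N}$ in TV of its initial law reweighted by*
$$
\exp\big(-\Lambda(u-v_k)^2/2-\Lambda'u^2/2\big).\tag{2}
$$
*Here $\Lambda\ge\delta^{-2}$ and $0\le\Lambda'\le\delta^2$ are determined by the values read and the $V_j$.*

*Proof.* Given $u$ with $|u|\le B$, the $p_j$ are independent, and each satisfies $|p_j|\le\delta^7$ with probability at least $c\delta^{27}$. So step 1 fails with probability at most $4/B^2+e^{-c/\delta}$.

Put $\kappa=\sum_j(V_j+\delta^2)^{-1}\le4\delta^{12}$. The sum $\sum_jp_j/(V_j+\delta^2)$ is centered, with variance at most $4\kappa^2+\kappa$. Its selected term is at most $4\delta^7/B^2$ in absolute value. By Chebyshev's inequality, step 2 fails with probability $O(\delta^2)$.

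For step 3, condition on the latent variables and on the $p_j$. If $F=0$, then in round $i$ the quantity $r/\gamma_i$ is a standard Gaussian walk started in $[-2,2]$. By Lemma 1, some round fails with probability $O(N\delta^2)=O(\delta)$.

For general $F$, the law of the whole array of potential observations changes in TV by at most
$$
|F|\Big(\delta^{-8}\sum_i\gamma_i^2\Big)^{1/2}\le\delta|F|.
$$
Both $|u|$ and $|u-v_k|\le1+\delta\max_j|G_j|$ have bounded expectation. This proves the first claim.

The reading rule depends only on values already read, so it does not affect conditional laws. Integrate out $v_j$ for $j\ne k$. The likelihood of $(u,v_k)$ is then proportional to (2) times $\exp(r(u-v_k)+r'u)$, where $r$ and $r'$ have their final values. Moreover,
$$
|r|,|r'|\le2^{-N},\qquad \Lambda\ge\delta^{-2},\qquad \Lambda'\le\kappa+\delta^2/3\le\delta^2.
$$
Under the law reweighted by (2), the linear term has standard deviation at most $(\delta+2)2^{-N}$. The Kullback–Leibler divergence caused by this term is half its variance, and Pinsker's inequality concludes. ∎

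**Lemma 3.** *For every $s$ and $a$, the law of $(T,Z)$ is within $O(2^{-N/2})$ in TV of the law*
$$
T\sim\mathsf T,\qquad Z\mid T\sim\mathcal N\big(\alpha(T)+\chi_s(a)\omega(T),\,V(T)\big).
$$
*Moreover, $\mathbf T\sim\mathsf T^{\otimes N}$ is typical with probability $1-O(N^{-K})$.*

*Proof.* Consider an idealized experiment. After each successful link, replace the conditional law of $(u,v_k)$ by the centered law of Lemma 2. Keep the conditional law of the other variables given this pair. There are at most $N^{29}+1$ links, so the total TV error is $O(2^{-N/2})$, provided that Lemma 2 applies at each link of the idealized experiment. We check this below. Only linear terms are dropped, so conditional covariances are the same in the two experiments.

*One chain.* Put $\chi_\ell=\prod_{i\le\ell}s_i^{a_i}$. We claim that the law of the values read does not depend on $(s,a)$. We also claim that, after $\ell$ successes, $(u_0,\chi_\ell u_\ell)$ is conditionally centered Gaussian, with a covariance that depends only on the values read.

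Assume this after $\ell-1$ links. The conditional law of $u=u_{\ell-1}$ is centered and does not depend on $(s,a)$. The same holds for the fresh candidates. It therefore holds for the law of the next link's output, whether that link succeeds or fails. On success, the factor (2) is unchanged when $u$ and $v_k$ are both multiplied by $\chi_{\ell-1}$. Since $\chi_{\ell-1}v_k=\chi_\ell u_\ell$, the claims follow.

We next bound the conditional standard deviations. Reweighting by (2) decreases every variance and gives $\operatorname{sd}(u-v_k)\le\delta_2$. Hence
$$
\operatorname{sd}(u_0-\chi_\ell u_\ell)\le\ell\delta_2,\qquad \operatorname{sd}(u_\ell)\le1+\ell\delta_2\le2.
$$
A link increases the marginal precision of $u$ by $\Lambda'+(\Lambda^{-1}+\delta_2^{-40})^{-1}\le2\delta_2^2$, so it lowers $\operatorname{sd}(u)$ by at most $\delta_2$. Thus $\operatorname{sd}(u_\ell)\ge1-2\ell\delta_2\ge1/2$.

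The chains are conditionally independent, so Lemma 2 applies to every link, including the one in step 3. The block fails with probability $O(N^{29}\delta_2+\delta_1)=O(1/N)$.

*Attaching $Z$.* If a chain fails, $Z$ is independent of $T$. Otherwise, the joint law of $Z$ and the candidates of step 3 does not depend on $(s,a)$. This settles the case where step 3 fails.

Suppose that step 3 succeeds, and put $\chi=\chi_s(a)$. The triple $(Z,u_N^{(k)},\chi u_0^{(k)})$ is conditionally centered Gaussian, with a law that does not depend on $(s,a)$. The same is then true of $(Z,\chi x^\circ)$ and, by symmetry, of $(\chi Z,x^\circ)$.

Let $Z'=\chi Z$ on success and $Z'=Z$ on failure. We have shown that the idealized law of $(T,Z')$ does not depend on $(s,a)$. Comparison with $a=0$ proves the first assertion.

*Typicality.* On success,
$$
\sqrt V\le\operatorname{sd}(\chi Z-x^\circ)\le2\delta_1+N^{21}\delta_2\le3/N.
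$$
Under $\mathsf T$ we therefore have
$$
1-\mathbb E\omega^2=\mathbb E(\alpha^2+V)\le\mathbb E[Z^2\mathbf 1_{\rm fail}]+9/N^2=O(N^{-1/2}).
$$
Negating all Gaussian variables changes no decision, so $\mathbb E\alpha=0$. The absolute moments of $\alpha$ and $\omega$ are bounded by those of $Z$, and $V\le1$.

By Rosenthal's inequality for the three sums, and a union bound for $\|w\|_\infty$, each quantity in (1) has $q$-th moment $O(N^{-q/4})$ for every fixed $q\ge4$. Markov's inequality with $q=20K$ concludes. ∎

We also need an Edgeworth expansion that applies to signed densities. Call a real polynomial $P$ *nearly constant* if its degree is bounded and the coefficients of $P-1$ are $O(N^{-1/25})$.

**Lemma 4.** *Let $\varphi$ be a fixed centered nondegenerate Gaussian density on $\mathbb R^d$, $d\le2$. Let $f$ be real and integrable, with entire Fourier transform $\hat f=\hat\varphi\,\Gamma$. Assume that*

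1. *$|\Gamma(t)-1|\le N^{-1/25}$ for complex $t$ with $\|t\|_\infty\le N^{1/25}$;*
2. *$|\hat f(t)|\le Ce^{-c\|\operatorname{Re}t\|^2}$ when $\|\operatorname{Im}t\|_\infty\le1$.*

*Then $\|f-P\varphi\|_1=O(N^{-K})$ for a nearly constant $P$, which is computed from boundedly many Taylor coefficients of $\Gamma$.*

*Proof.* Let $\Gamma_0$ be the Taylor polynomial of $\Gamma$ of degree $50K$. By Cauchy's estimates, the coefficients of $\Gamma-1$ of degree $j$ are at most $N^{-(j+1)/25}$. So $\hat\varphi\,\Gamma_0$ is the transform of $P\varphi$ for a nearly constant $P$. Also $|\Gamma-\Gamma_0|=O(N^{-K})$ when $\|t\|_\infty\le N^{1/50}$.

Outside this polydisc, $\hat f$ and $\hat\varphi\,\Gamma_0$ both have Gaussian decay in the strip $\|\operatorname{Im}t\|_\infty\le1$. The integral of $|\hat f-\hat\varphi\,\Gamma_0|$ over any translate of $\mathbb R^d$ in this strip is thus $O(N^{-K})$. Moving the inversion contour to $\operatorname{Im}t_j=-\operatorname{sign}x_j$ gives
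$$
|f-P\varphi|(x)=O(N^{-K})\,e^{-\|x\|_1}.\qquad∎
$$

The next lemma converts noisy bits into a Gaussian observation of their weighted sum. Treating the bits jointly avoids the logarithmic loss of a bit-by-bit conversion, and this is what makes Theorem 3 sharp.

**Lemma 5.** *Let $\rho<\lambda^2/(2-\lambda^2)$ and let $\mathbf T$ be typical. There is an efficient randomized map $(w,b)\mapsto z$ with the following property. For every $\chi\in\{\pm1\}^N$, if the $b_c$ are independent signs with means $\lambda\chi_c$, then the law of $z$ is within $O(N^{-K})$ in TV of $\mathcal N(\langle\chi,w\rangle,(1-\rho)/2)$.*

*Proof.* Put $v_0=(1-\rho)/2$ and $\beta_c=b_c/\lambda$. The condition on $\rho$ says that
$$
v_1:=v_0-\rho(\lambda^{-2}-1)>0.
$$
Write $\varphi_{v_0}$ for the $\mathcal N(0,v_0)$ density, and define the signed density
$$
k_b(z)=\sum_{\sigma\in\{\pm1\}^N}\ \prod_c\frac{1+\beta_c\sigma_c}{2}\ \varphi_{v_0}(z-\langle\sigma,w\rangle).
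$$
Since $\mathbb E\beta_c=\chi_c$, the average $\mathbb E k_b$ is exactly the target density. It is therefore enough to sample, for each $b$, from a probability density within $O(N^{-K})$ of $k_b$ in $L^1$.

The function $f=k_b(\cdot+\langle\beta,w\rangle)$ has transform
$$
\hat f(t)=e^{-v_0t^2/2}\prod_ce^{-i\beta_ctw_c}\big(\cos tw_c+i\beta_c\sin tw_c\big).
$$
For $|t|\le N^{1/25}$, the logarithm of the $c$-th factor is $(\lambda^{-2}-1)t^2w_c^2/2+O(|tw_c|^3)$. By (1), $\log(\hat f/\hat\varphi_{v_1})=O(N^{-2/25})$ there. This gives condition 1 of Lemma 4.

Let $t=\tau-i\kappa$ with $\tau$ real and $\kappa\in[-1,1]$, and put $q=\kappa w_c$. The squared modulus of the $c$-th factor equals
$$
e^{-2\beta_cq}\big[(\cosh q+\beta_c\sinh q)^2+(\lambda^{-2}-1)\sin^2\tau w_c\big].
$$
This is at most $1+Cw_c^2+(1+o(1))(\lambda^{-2}-1)\tau^2w_c^2$. Hence $|\hat f(t)|\le Ce^{-(v_1-o(1))\tau^2/2}$, which is condition 2.

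Lemma 4 gives $\|f-P\varphi_{v_1}\|_1=O(N^{-K})$. On $[-\log N,\log N]$ we have $1/2\le P\le2$. Outside this interval, $|P|\varphi_{v_1}$ has mass $O(N^{-K})$. As $\int f=1$, it suffices to sample by rejection from the normalized restriction of $P\varphi_{v_1}$ to the interval, and to add $\langle\beta,w\rangle$. ∎

When the hidden signs are uniform, $W$ is only approximately Gaussian, and polynomially many records could detect the difference. The last lemma compensates for it through the propensity.

**Lemma 6.** *Let $h:\mathbb R\to[2\varepsilon,1-2\varepsilon]$ have bounded derivatives of every order. There are functions $h_{\mathbf T}:\mathbb R\to[\varepsilon,1-\varepsilon]$ such that the following holds for each typical $\mathbf T$.*

*Draw $\chi$ uniformly and put $W=\langle\chi,w\rangle$. Given $\chi$, draw independently $\xi\sim\mathcal N(w_0+W,v)$ and $U\sim\mathcal N(W,1-\rho)$. Let $R=1$ with probability $h_{\mathbf T}(U)$. Then the law of $(R,R(\mu+\xi))$ is within $O(N^{-K})$ in TV of $\mathcal L(\mu,\rho,h)$.*

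*Proof.* Let $\varphi$ be the standard bivariate Gaussian density with correlation $\rho$. The density $f$ of $(\xi,U)$ has transform
$$
\hat f(t)=\exp\Big(it_1w_0-\frac{vt_1^2+(1-\rho)t_2^2}{2}\Big)\prod_c\cos\big((t_1+t_2)w_c\big).
$$
By (1), $\log(\hat f/\hat\varphi)=O(N^{-2/25})$ for $\|t\|_\infty\le N^{1/25}$. Condition 2 of Lemma 4 follows from $|\cos z|\le e^{(\operatorname{Im}z)^2/2}$. So $\|f-P\varphi\|_1=O(N^{-K})$ for a nearly constant $P=1+\sum c_{ij}\xi^iu^j$.

The propensity is not allowed to depend on $\xi$, so we remove $\xi$ by integration by parts. We have $\rho\xi\varphi=u\varphi+(1-\rho^2)\partial_u\varphi$. Thus, for every $\xi$ and every smooth $\psi(u)$ whose derivatives grow at most polynomially,
$$
\int\psi\,\xi\,\varphi\,du=\int(\mathcal M\psi)\,\varphi\,du,\qquad \mathcal M\psi=\frac{u\psi-(1-\rho^2)\psi'}{\rho}.
$$
With $\mathcal D\psi=\sum c_{ij}\mathcal M^i(u^j\psi)$, it follows that
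$$
\int\psi P\varphi\,du=\int(\psi+\mathcal D\psi)\,\varphi\,du.\tag{3}
$$

For bounded $j$ we have $|\mathcal D^jh(u)|\le CN^{-j/25}(1+|u|)^C$. Put
$$
\tilde h=\sum_{j=0}^{25K-1}(-\mathcal D)^jh,\qquad\text{so that}\qquad |\tilde h+\mathcal D\tilde h-h|\le CN^{-K}(1+|u|)^C.
$$
Define $h_{\mathbf T}(u)=\tilde h(u)$ if $\mathbf T$ is typical and $|u|\le\log N$, and $h_{\mathbf T}(u)=1/2$ otherwise. Since $\tilde h=h+o(1)$ uniformly on this interval, $h_{\mathbf T}$ takes values in $[\varepsilon,1-\varepsilon]$.

The density of $\xi$ on $\{R=1\}$ is $\int h_{\mathbf T}f\,du$. Replace $f$ by $P\varphi$, then replace $h_{\mathbf T}$ by $\tilde h$, and then apply (3). The result is $\int h\varphi\,du$, with a total error $O(N^{-K})$ in $L^1(d\xi)$. The probabilities of $\{R=0\}$ then agree to the same accuracy. ∎

### A.2 Proof of Theorem 1

Let $\theta^*$ be the true parameter, and let $P_\theta$ be the law of $O$ under $\theta$ and the true mechanisms. By Assumption 1, $dP_\theta/dP_{\theta^*}=\ell_\theta/\ell_{\theta^*}$. Put
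$$
\Delta(\theta)=-\log\int\sqrt{dP_\theta\,dP_{\theta^*}},\qquad r_n(\theta)=\frac12\sum_i\log\frac{\ell_{\theta^*}(O_i)}{\ell_\theta(O_i)}.
$$
Then $\mathbb E\int e^{n\Delta-r_n}d\pi=1$, and $\hat\pi$ minimizes $\int r_n\,d\nu+\mathcal K(\nu,\pi)$ over $\nu$. The Donsker–Varadhan formula and Jensen's inequality give, for every fixed $\nu$,
$$
\mathbb E\int\Delta\,d\hat\pi\le\frac12\int\mathcal K(P_{\theta^*},P_\theta)\,\nu(d\theta)+\frac{\mathcal K(\nu,\pi)}n.
$$

The set $\Theta_m$ is convex, of dimension $O(m^2)$. Take $\nu$ uniform on $\theta^*+t(\Theta_m-\theta^*)$, with $t=1/(m^3n)$. Then $\mathcal K(\nu,\pi)=O(m^2\log(mn))$.

On the support of $\nu$, the eigenvalues of $\Sigma^{-1}\Sigma^*$ are within $tm^2$ of $1$, and $|\mu-\mu^*|\le2t$. The divergence between the complete Gaussian laws is therefore $O(m^5t^2)=O(1/n)$. By data processing, the same bound holds for $\mathcal K(P_{\theta^*},P_\theta)$. Hence
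$$
\mathbb E\int\Delta\,d\hat\pi=O\big(m^2\log(mn)/n\big).
$$

Let $\bar P_\theta$ be the law of $(S,x_S,y)$. On $\{R=1\}$, the density of $P_\theta$ is $e$ times that of $\bar P_\theta$. We use $e\ge\varepsilon$, and then pass to the Gaussian marginals of $y$, whose variances are at most $1$:
$$
2\Delta(\theta)\ge H^2(P_\theta,P_{\theta^*})\ge\varepsilon H^2(\bar P_\theta,\bar P_{\theta^*})\ge2\varepsilon\big(1-e^{-(\mu-\mu^*)^2/8}\big)\ge\frac{\varepsilon(\mu-\mu^*)^2}6.\tag{4}
$$
Jensen's inequality for $\hat\pi$ completes the proof. ∎

### A.3 Proof of Theorem 2

*Reduction to a smooth link.* Choose $\rho'$ with $\rho<\rho'<\lambda^2/(2-\lambda^2)$. Put $\kappa=\rho/\rho'$ and
$$
h_1(u)=\mathbb Eh\big(\kappa u+\sqrt{1-\kappa^2}\,G\big).
$$
Then $\mathcal L(\mu,\rho,h)=\mathcal L(\mu,\rho',h_1)$, and each derivative of $h_1$ is bounded independently of $h$. We may thus assume that $h$ satisfies the hypothesis of Lemma 6, uniformly in $m$. Choose $K$ with $m^AN^{-K}\to0$, and define $P_s$ as in Section 4.

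*A common experiment.* Given pairs $(a_c,\chi_c)_{c\le N}$, generate a record as follows.

1. Draw $\mathbf T\sim\mathsf T^{\otimes N}$. Form the incomplete covariates from the pairs $(a_c,T_c)$ and the added independent covariates.
2. Put $W=\langle\chi,w\rangle$. Draw independently $\xi\sim\mathcal N(w_0+W,v)$ and $U\sim\mathcal N(W,1-\rho)$.
3. Reveal $y=\mu+\xi$ with probability $h_{\mathbf T}(U)$.

Let the $a_c$ be independent and uniform. If $\chi_c=\chi_s(a_c)$, Lemma 3 shows that the law of the record is within $O(N2^{-N/2})$ of $P_s$. If instead $\chi$ is uniform and independent of the $a_c$, Lemmas 3 and 6 show that it is within $O(N^{-K})$ of $Q_m\otimes\mathcal L(\mu,\rho,h)$.

*Simulation from noisy signs.* Suppose that we receive $(a_c,b_c)$, where $b_c$ is $\chi_c$ flipped with probability $\eta$. Steps 1 and 3 use neither $\chi$ nor $s$. If $\mathbf T$ is not typical, output an arbitrary record. Otherwise, obtain $z$ from Lemma 5, draw $z'\sim\mathcal N(0,(1-\rho)/2)$, and put
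$$
U=z-z',\qquad \xi=z+z'+w_0+\sqrt{v-(1-\rho)}\,G.
$$
When $z\sim\mathcal N(W,(1-\rho)/2)$, the variables $z\pm z'$ are independent with law $\mathcal N(W,1-\rho)$. So this reproduces the experiment within $O(N^{-K})$ in TV.

*Efficiency.* The finitely many derivatives of $h$ that define $h_{\mathbf T}$ are needed only on $[-\log N,\log N]$, to inverse polynomial accuracy. They can be stored in the circuit as a table of polynomial size. The other operations are Gaussian sampling, rejection sampling, linear algebra with polynomially conditioned matrices, and comparisons of nondegenerate Gaussian statistics with thresholds. Polynomially many bits reproduce the rounded output up to a further $O(N^{-K})$ in TV.

*Conclusion.* Apply the simulation to $n$ disjoint groups of $N$ input pairs. LPN samples with secret $s$ yield a law within $o(1)$ of $P_s^{\otimes n}$. Uniform pairs are noisy versions of uniform signs, so they yield a law within $o(1)$ of $(Q_m\otimes\mathcal L(\mu,\rho,h))^{\otimes n}$. Since $m$ and $n$ are polynomial in $N$, an efficient test separating the two samples would contradict Assumption 3. ∎

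### A.4 Proof of Theorem 3 and Corollary 1

*Part (a).* Standardize the responses by their true mean and variance. Let $M$ be the largest observed standardized response, with $M=-\infty$ if there is none. Let $\bar\Phi$ be the standard Gaussian tail function, and define $t_n$ by $n\bar\Phi(t_n)=1$. For large $n$ we have $t_n\ge4$ and $t_n^2\ge\log n$.

Note that $\mathbb P(R=1\mid y)\ge\varepsilon$, and that the Gaussian hazard rate at $t>0$ is at least $t$. For $0\le z\le2$ this gives
$$
\mathbb P(M>t_n+z)\le e^{-t_nz},\qquad \mathbb P(M<t_n-z)\le\exp\big(-\varepsilon e^{t_nz/2}\big).
$$
Integrating,
$$
\mathbb E\min\{(M-t_n)^2,4\}\le C\log^2(1/\varepsilon)/t_n^2.
$$
The same holds for the analogous maximum $M'$ of the negated responses. If some response is observed, then $|\hat\mu_{\rm mid}-\mu|\le\min\{2,|M-M'|/2\}$. Otherwise the error is at most $1$. In both cases the squared error is at most $\min\{(M-t_n)^2,4\}+\min\{(M'-t_n)^2,4\}$, which proves (a).

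*Part (b).* Fix $\rho=\lambda^2/2$, and put
$$
L=3\sqrt{\log n},\qquad t=\frac{\log(1/\varepsilon)}{8L},\qquad \mu_\pm=\pm\rho t.
$$
Let $h_\pm(u)$ be the projection of $\sqrt\varepsilon\,e^{\mp tu-t^2/2}$ on $[2\varepsilon,1/2]$. For large $n$ and $|u|\le L$, the unprojected value lies in $[\varepsilon^{3/4},\varepsilon^{1/4}]\subset[2\varepsilon,1/2]$. Without the projection, the density of $y$ on $\{R=1\}$ would be
$$
\sqrt\varepsilon\,e^{\mp\rho t(y-\mu_\pm)-\rho^2t^2/2}\,\varphi_1(y-\mu_\pm)=\sqrt\varepsilon\,\varphi_1(y).
$$
The projection changes this density by at most $4\bar\Phi(L-1)=O(n^{-2})$ in $L^1$.

Let $P_0$ be the law under which $(S,x_S)\sim Q_m$, $y\sim\mathcal N(0,1)$ and $R\sim\mathrm{Bernoulli}(\sqrt\varepsilon)$ are independent. By Theorem 2 there are two families $(P_s^\pm)\subset\mathcal P(m,\varepsilon)$, with means $\mu_\pm$, whose samples are both indistinguishable from $P_0^{\otimes n}$.

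Apply this to the test $\mathbf 1\{\hat\mu>0\}$. For one of the two signs and some $s$,
$$
\mathbb P\big(|\hat\mu-\mu_\pm|\ge\rho t\big)\ge1/2-o(1).
$$
For large $m$ the maximal risk is thus at least $\rho^2t^2/3$, which proves (b).

*Corollary 1.* The event that the interval contains $\mu_+$ is an efficient test. It has probability at least $0.95$ under each $P_s^+$, and therefore at least $0.95-o(1)$ under $P_0$. The same holds for $\mu_-$. So with $P_0$-probability at least $0.9-o(1)$, the interval has length at least $2\rho t$. ∎
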